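# Testing Transfer Learning Sufficiency With and Without the Discarded Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning keeps $K$ features learned from a source task and discards the remaining $q$ directions of the covariate vector. It is sufficient if nothing useful for the target task is discarded. The existing test of sufficiency is justified for bounded $K$ and noisy labels, whereas applications have large $K$ and nearly perfect accuracy. We ask how small a loss can be detected at a given accuracy, and whether the discarded features are needed to detect it. For a logistic target with Gaussian covariates and a large source sample, we answer both questions up to constants. Let $m$ be the number of mistakes that the best transferred classifier is expected to make on the target sample. The smallest detectable share of avoidable mistakes is
$$\min\big\{1,\ \sqrt q\,(m+K)/m^2,\ (m+K)^{7/2}/m^4\big\}.$$
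The last term is attained by a test that never sees the discarded features. That test needs only of order $K^{7/8}$ mistakes, although the maximum likelihood estimator needs of order $K$ to exist. The matching lower bound holds for all tests and has no logarithmic loss.

## 1. INTRODUCTION

A common way to fit a classifier from a small sample is to borrow its features from a larger, related task. Lin et al. (2023) gave a simple model for this practice. A multinomial logistic regression with $K+1$ classes is fitted to $N$ source observations. Its coefficient matrix $\mathbb B\in\mathbb R^{p\times K}$ turns a covariate $X\in\mathbb R^p$ into the features $\mathbb B^\top X$. The target is a binary logistic regression with coefficient $\theta$ and sample size $n$. The transfer is *sufficient* if $\theta$ lies in the column space $\mathcal S(\mathbb B)$. To test this, they fit the target model on the transferred features by maximum likelihood and correlate the residuals with $X$. They obtain a normal null limit when $n^2p/N\to0$.

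Their analysis keeps $K$ and $\|\theta\|$ bounded, which excludes nearly perfect prediction. Their image example, however, has $K=999$ and an accuracy of about 98%. Its classifiers are expected to make fewer mistakes in $n$ new cases than there are transferred features. This raises a question. Some of these few mistakes are unavoidable noise, and others may be caused by the $q=p-K$ discarded directions. When can the two kinds be told apart, and must one look at the discarded directions to do so?

The testing literature mostly concerns noisy responses. Lan et al. (2014) and Guo and Chen (2016) developed residual tests for a large block of coefficients. Sur et al. (2019) found the null law of the likelihood ratio statistic with proportionally many covariates. Mukherjee et al. (2015) and Ma et al. (2021) obtained detection boundaries for sparse signals in binary regression. Shimizu (2026) tests a different notion of transferability by comparing several embeddings. Closest in form is Ingster et al. (2010). In linear regression with known variance, their squared detection radius for $q$ dense coefficients is $\min(\sqrt q/n,n^{-1/2})$. Our boundary reduces to this expression when $K$ and the accuracy are fixed.

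Work on accurate classifiers has concentrated on estimation (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024) and on the existence of the maximum likelihood estimator (Candès and Sur, 2020; Chardon et al., 2024). The quantity $\|E(YX)\|^2$ has been used to test halfspaces (Matulef et al., 2010; Balcan et al., 2012) and to estimate the accuracy attainable from observed covariates (Kong and Valiant, 2018). It is also classical that omitted covariates distort a logistic regression (Gail et al., 1984; Wang and Louis, 2003), and that a link function can be tested (Pregibon, 1980; Stukel, 1988). We use these ideas. To our knowledge, no earlier work gives the detection boundary for a logistic submodel when both its dimension and its accuracy grow.

We find this boundary for every accuracy above 75%. Two tests attain it, and neither needs to know the accuracy. The first sums the discarded features over the misclassified observations. The second is *blind*: it uses only the labels and the transferred features. It rests on the fact that one informative projection of $X$ already identifies the Bayes error of the full model. Uniformly over accuracies, the smallest detectable excess error rate is of order
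$$\frac{\sqrt{\min(q,n)}+\min\big(K^{1/2}q^{1/4},\,K^{7/8}\big)}{n}.\tag{1.1}$$
Thus the number of source classes has a polynomial cost, which is invisible at any fixed accuracy.

The main work is the lower bound. When labels are almost noiseless, they confine the nuisance coefficient to a random polytope, and its posterior is difficult to describe. We avoid describing it. The sample is split into a smooth part and fewer than $K/4$ boundary observations. Perturbations of the boundary observations are then absorbed into the nuisance coefficient.

Section 2 presents the model, the tests and the boundary. Section 3 illustrates the boundary, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2. MODEL AND TESTING PROCEDURES

### 2.1. Measuring Insufficiency

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y\in\{-1,1\}$ and
$$P(Y=1\mid X)=g(X^\top\theta),\qquad g(x)=1/(1+e^{-x}).$$
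Fix $\alpha\in(0,1/4)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. We use three conditions.

- **(C1)** $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $\mathbb B$ has rank $K$ with $1\le K<p$.
- **(C2)** $\Sigma$ and $\mathcal S(\mathbb B)$ are known.
- **(C3)** $n\ge C_0K$ for a sufficiently large constant $C_0=C_0(\alpha)$.

Condition (C1) covers the simulation design of Lin et al. (2023), but Gaussianity is stronger than their sub-Gaussian assumption. Condition (C2) idealizes a large source sample and is relaxed in Section 2.5. Condition (C3) says that the transferred model is small relative to the target sample. No bound is placed on $p$ or $\|\theta\|$.

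Put $Z=(\mathbb B^\top\Sigma\mathbb B)^{-1/2}\mathbb B^\top X$. Choose a linear function $W$ of $X$ such that $(Z,W)$ is standard normal in $\mathbb R^K\times\mathbb R^q$. Then
$$X^\top\theta=Z^\top\gamma+W^\top\omega,$$
and sufficiency is the null hypothesis $\omega=0$. A test has *level* $\alpha$ if its rejection probability is at most $\alpha$ for $\omega=0$ and every $\gamma\in\mathbb R^K$. It is *blind* if it depends only on the pairs $(Z_i,Y_i)$.

Let $R_Z$ and $R_X$ be the smallest error rates of classifiers based on $Z$ and on $X$. The share of avoidable mistakes is
$$\rho(\theta)=(R_Z-R_X)/R_Z .$$
For $0<\eta\le1/4$ and $\rho>0$, consider the alternatives
$$\Theta(\eta,\rho)=\{\theta:\ \eta/2\le R_Z\le\eta,\ \rho(\theta)\ge\rho\}.$$
Finally, define
$$m=n\eta,\qquad \rho_1=\frac{\sqrt q\,(m+K)}{m^2},\qquad \rho_2=\frac{(m+K)^{7/2}}{m^4}.$$

### 2.2. A Pilot Classifier and a Residual Test

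Under the null hypothesis, the maximum likelihood estimator of $\gamma$ fails to exist with high probability when $n\ll K\|\gamma\|$ (Chardon et al., 2024, Theorem 2). This is the range $nR_Z\ll K$. We therefore use another pilot, the normalized binary iterative hard thresholding update without its thresholding step (Jacques et al., 2013; Matsumoto and Mazumdar, 2025).

In constructing the tests we take $n$ to be divisible by four, dropping at most three observations. Let $j_0=\lfloor\log_2n\rfloor-1$. From the first half of the sample, take disjoint blocks $\mathcal B_j$ of sizes $\lfloor n2^{-j-1}\rfloor$, $1\le j\le j_0$. Start from any unit vector $u_{j_0+1}\in\mathbb R^K$. For $j=j_0,\dots,1$, set
$$v_j=\sqrt{2/\pi}\,u_{j+1}+\frac1{|\mathcal B_j|}\sum_{i\in\mathcal B_j}\{Y_i-\operatorname{sign}(u_{j+1}^\top Z_i)\}Z_i,\qquad u_j=\frac{v_j}{\|v_j\|},$$
with $u_j=u_{j+1}$ if $v_j=0$. The pilot is $\hat u=u_1$. Write $R(u)=P(Yu^\top Z<0)$ for the error rate of a fixed direction $u$.

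**Theorem 1.** *Assume (C1)–(C3) and $R_Z\le1/4$. Then*
$$E\{R(\hat u)-R_Z\}\le C\{K/n+(R_ZK/n)^{1/2}\}.$$

The proof is in Appendix B. Bounds of this type are known up to logarithms (Matsumoto and Mazumdar, 2025). We include the short argument because we need a version without logarithms that also holds under the alternative. By Markov's inequality and (C3), if $R_Z\le\eta$, then with probability at least $1-\alpha/2$,
$$R(\hat u)\le0.3\quad\text{and}\quad nR(\hat u)\le C(m+K).\tag{2.1}$$

Let $\mathcal I$ index the second half of the sample. For $i\in\mathcal I$, define
$$U_i=\hat u^\top Z_i,\qquad V_i=Z_i-U_i\hat u,\qquad \varepsilon_i=\{Y_i-\operatorname{sign}(U_i)\}/2 .$$
The residual $\varepsilon_i$ is nonzero only at a mistake. Let $M=\sum_{i\in\mathcal I}|\varepsilon_i|$ count the mistakes, and put
$$T_1=M^{-1}\Big\|\sum_{i\in\mathcal I}\varepsilon_iW_i\Big\|^2,$$
with $T_1=0$ if $M=0$. This is a variant of the statistic of Lin et al. (2023). We calibrate it by conditioning on the labels and retained features, as in Candès et al. (2018).

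**Theorem 2.** *Assume (C1)–(C3). The test that rejects when $T_1$ exceeds the $1-\alpha$ quantile of $\chi^2_q$ has level $\alpha$. If $\rho\ge C\rho_1$, its power is at least $1-\alpha$ on $\Theta(\eta,\rho)$.*

The proof is in Appendix C. For $m\ge K$, the requirement is the usual $\rho\ge C\sqrt q/m$. For $m<K$, it is larger by a factor of order $K/m$, which accounts for the mistakes caused by estimating $\gamma$.

### 2.3. A Test Without the Discarded Features

For a unit vector $u$ and $U=u^\top Z$, define
$$A_0=\frac\pi2\|E(YZ)\|^2,\qquad A_1=\sqrt{\frac\pi2}\,E(YU),\qquad A_3=\sqrt{\frac\pi2}\,E\{Y(3U-U^3)\}.$$
None of these involves $W$. Let $L$ be standard logistic. For $v\ge0$, define the known functions
$$h_1(v)=Ee^{-vL^2/2},\qquad h_3(v)=E\{(1-vL^2)e^{-vL^2/2}\},\qquad F=h_1^2,\qquad \Gamma=h_3/h_1^3 .$$

**Theorem 3.** *The function $F$ decreases strictly from $1$ to $0$, and $\Gamma$ is strictly increasing. Assume (C1) and $u^\top\gamma\ne0$, and let $v=1/(\theta^\top\Sigma\theta)$. Then*
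$$\frac{A_3}{A_1^3}=\Gamma(v),\qquad A_0=\frac{\|\gamma\|^2}{\|\gamma\|^2+\|\omega\|^2}\,F(v).\tag{2.2}$$
*Put $\Psi(x)=\Gamma\{F^{-1}(1-x)\}$ and $D=\Psi(1-A_0)-A_3/A_1^3$. If $R_Z\le0.4$, then $D\asymp\rho(\theta)R_Z^4$. In particular, $D=0$ under the null hypothesis.*

The proof is in Appendix D. The first identity holds whichever informative direction $u$ is used. It recovers the signal strength of the full model, and hence $R_X$, from the law of $(U,Y)$. The second identity then shows how much of that strength the transferred features retain.

To estimate $D$ precisely, we express it through the mistakes alone. Let $V=Z-Uu$ and $\varepsilon=\{Y-\operatorname{sign}(U)\}/2$. Put $\mu_j=\sqrt{2\pi}\,E|\varepsilon U^j|$ and $\nu=\sqrt{2\pi}\,E(\varepsilon V)$. Substituting $Y=\operatorname{sign}(U)+2\varepsilon$ gives
$$A_1=1-\mu_1,\qquad A_3=1-3\mu_1+\mu_3,\qquad 1-A_0=2\mu_1-\mu_1^2-\|\nu\|^2.\tag{2.3}$$

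Now take $u=\hat u$. Let $\hat\mu_1$ and $\hat\mu_3$ be the sample versions of $\mu_1$ and $\mu_3$ on $\mathcal I$, with $\hat\mu_1$ truncated above at $0.8$. Let $\hat\nu_1$ and $\hat\nu_2$ be the sample versions of $\nu$ on the two halves of $\mathcal I$. Let $\hat x$ be the point of $[0,0.96]$ nearest to $2\hat\mu_1-\hat\mu_1^2-\hat\nu_1^\top\hat\nu_2$. Define
$$\hat D=\Psi(\hat x)-\frac{1-3\hat\mu_1+\hat\mu_3}{(1-\hat\mu_1)^3},\qquad T_2=\frac{n^4\hat D}{(M+K)^{7/2}}.$$

**Theorem 4.** *Assume (C1)–(C3). There is a constant $C_*=C_*(\alpha)$ such that the blind test that rejects when $M\le0.175n$ and $T_2>C_*$ has level $\alpha$. If $\rho\ge C\rho_2$, its power is at least $1-\alpha$ on $\Theta(\eta,\rho)$.*

The proof is in Appendix E. A fixed share of avoidable mistakes is therefore detected once $m$ exceeds a constant multiple of $K^{7/8}$. Given $(Z_i,W_i)$, the two statistics cost $O(np)$ operations and one evaluation of $\Psi$.

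The exponent has a simple interpretation. When $m<K$, the pilot error blurs the decision boundary over a band containing about $K$ observations. This blur and the discarded signal are both Gaussian, so only the logistic noise contributes a fourth cumulant. Its relative size is $(m/K)^4$, and $K$ observations measure it to precision $K^{-1/2}$.

### 2.4. The Detection Boundary

The next theorem shows that no procedure improves on the better of the two tests.

**Theorem 5.** *Assume (C1)–(C3). If $\rho\le c\min(1,\rho_1,\rho_2)$, every test of level $\alpha$ satisfies*
$$\inf_{\theta\in\Theta(\eta,\rho)}P_\theta(\text{reject})\le2\alpha .$$
*For blind tests, the same conclusion holds whenever $\rho\le c\min(1,\rho_2)$.*

The proof is in Appendix F. By Theorems 2, 4 and 5, the boundary is $\min(1,\rho_1,\rho_2)$ for unrestricted tests and $\min(1,\rho_2)$ for blind tests. In particular, the discarded features do not improve the order of the boundary when
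$$q\ge(m+K)^5/m^4 .$$
For $m\ge K$ this says, up to a constant, that there are more discarded features than mistakes.

We can also ask for a guarantee that holds at all accuracies. Let $\Delta^*$ be the infimum of those $\Delta$ for which some level $\alpha$ test has power at least $1-\alpha$ whenever $R_Z\le1/4$ and $R_Z-R_X\ge\Delta$. Define $\Delta^*_{\rm blind}$ in the same way for blind tests.

**Theorem 6.** *Assume (C1)–(C3). Then*
$$n\Delta^*\asymp\sqrt{\min(q,n)}+\min\big(K^{1/2}q^{1/4},K^{7/8}\big),\qquad n\Delta^*_{\rm blind}\asymp\sqrt n+K^{7/8}.$$

The proof is in Appendix G. In each formula, the first term comes from classifiers with a fixed error rate. The second comes from classifiers that make fewer than $K$ mistakes.

### 2.5. Using the Source Data

Let $\hat\Sigma$ be positive definite and let $\hat{\mathbb B}$ have rank $K$, both independent of the target sample. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the column spaces of $\Sigma^{1/2}\mathbb B$ and $\Sigma^{1/2}\hat{\mathbb B}$. Put
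$$\epsilon_N=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|+\|\hat\Pi-\Pi\|.$$

**Theorem 7.** *Assume (C1) and (C3), and compute the two tests from $(\hat\Sigma,\hat{\mathbb B})$. Conditionally on these estimates, the level and power bounds of Theorems 2 and 4 hold up to an additive error $C(n+\sqrt{np})\epsilon_N$. Theorem 5 remains true for tests that also see an independent source sample of any size.*

The proof is in Appendix H. If $\epsilon_N=O_p(\sqrt{p/N})$ and $p\le Cn$, the additional error vanishes under the condition $n^2p/N\to0$ of Lin et al. (2023). For growing $K$, estimating $\mathbb B$ may require a larger source sample. We do not optimize that requirement.

## 3. TWO ILLUSTRATIONS

### 3.1. Three Regimes

When $q\le n$, Theorem 6 has the three regimes in Table 1. In the middle regime, the boundary does not depend on the number of discarded features.

**Table 1.** The smallest uniformly detectable number of avoidable mistakes.

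| Discarded features | Order of $n\Delta^*$ | A least favorable $m$ |
|---|---|---|
| $q\le K^{3/2}$ | $K^{1/2}q^{1/4}$ | $K^{1/2}q^{1/4}$ |
| $K^{3/2}\le q\le K^{7/4}$ | $K^{7/8}$ | $K^{7/8}$ |
| $q\ge K^{7/4}$ | $q^{1/2}$ | $n/4$ |

Consider also the setting of fixed $K$, fixed accuracy and $p\asymp n$, which the theory of Lin et al. (2023) allows. There $\rho_1\asymp\rho_2\asymp n^{-1/2}$. A test that sees only $K$ numbers and one label per observation is then already rate optimal.

### 3.2. The Image Example Revisited

The Dogs vs. Cats example of Lin et al. (2023) has $n=15{,}000$, $K=999$, and $q=1{,}049$ or $3{,}097$. The reported accuracies correspond to between about 150 and 310 mistakes per $15{,}000$ images. The optimal transferred classifier can only do better, so these figures point to $m<K$.

For the two values of $q$, the quantity $K^{1/2}q^{1/4}$ is about 180 and 236, whereas $\sqrt q$ is about 32 and 56. The dimensions of this example thus fall where the second term of (1.1) dominates. This comparison concerns orders of magnitude only, since our constants are unspecified and image features are not Gaussian.

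## 4. CONCLUDING REMARKS

We have determined, up to constants, how small a loss from transfer learning can be detected at each accuracy, with and without the discarded features. Three limitations remain.

First, the blind test relies on both the logistic link and the Gaussian law of the discarded signal. With a probit link, $(Z,Y)$ follows a probit model whether or not $\omega=0$, so blind tests have no power beyond their level. The same happens with a logistic link if the discarded signal has the bridge distribution of Wang and Louis (2003). The level of the residual test does not depend on the link.

Second, the threshold $C_*$ is not explicit. Practical use of $T_2$ calls for a sharper calibration, and we have reported no simulations.

Third, the source sample is taken to be large. The boundary for an accurate target classifier and a moderate source sample is left open.

## APPENDIX

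### Appendix A. Preliminary Lemmas

We may write $Y=\operatorname{sign}(Z^\top\gamma+W^\top\omega+L)$ with $L$ standard logistic and independent of $X$. The logistic law is a normal scale mixture (Andrews and Mallows, 1974): $L=\Omega^{1/2}G$, where $G\sim N(0,1)$ and $\Omega>0$ are independent. The variable $\Omega$ is nondegenerate and has all positive moments. Also $E\Omega^{-1/2}<\infty$, because the logistic density is finite at zero. Define
$$r(s,\sigma)=\pi^{-1}E\arctan(s^2+\sigma^2\Omega)^{1/2},\qquad s,\sigma\ge0 .$$

If a unit vector $u$ has $u^\top\gamma\le0$, then $R(u)\ge1/2$. Otherwise, dividing by $u^\top\gamma$ gives
$$Y=\operatorname{sign}(U+\xi),\qquad \xi=(V^\top\gamma+W^\top\omega+L)/u^\top\gamma,\tag{A.1}$$
where $U=u^\top Z$ is independent of $(V,W,L)$. The variable $\xi$ is the sum of independent terms $N(0,s^2)$ and $\sigma L$, for some $s$ and $\sigma$. Two centered Gaussian linear forms at angle $a$ have different signs with probability $a/\pi$. Conditioning on $\Omega$ therefore gives $R(u)=r(s,\sigma)$.

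The Bayes rules are $\operatorname{sign}(Z^\top\gamma)$ and $\operatorname{sign}(X^\top\theta)$. Hence, for $\gamma\neq0$ and with $\delta=\|\omega\|/\|\gamma\|$ and $\sigma_*=1/\|\gamma\|$,
$$R_Z=r(\delta,\sigma_*),\qquad R_X=r\big(0,\sigma_*/\sqrt{1+\delta^2}\big).\tag{A.2}$$

**Lemma 1.** *The function $r$ is Lipschitz, and $r(s,\sigma)\asymp s+\sigma$ whenever $r(s,\sigma)\le0.4$. If $R_Z\le0.4$, then*
$$\rho(\theta)\asymp\delta^2/(\delta+\sigma_*)^2\asymp\delta^2/R_Z^2 .$$

*Proof.* The Lipschitz property follows from $E\Omega^{1/2}<\infty$. Since $r\to1/2$ as $s+\sigma\to\infty$, the set $\{r\le0.4\}$ is bounded. On this set, restricting $\Omega$ to a compact subinterval of $(0,\infty)$ of positive probability gives $r\ge c(s+\sigma)$.

The same restriction in (A.2) gives $R_Z-R_X\ge c\delta^2/(\delta+\sigma_*)$. In the other direction, $\arctan$ is 1-Lipschitz, so
$$\begin{aligned}\pi(R_Z-R_X)&\le E\{(\delta^2+\sigma_*^2\Omega)^{1/2}-\sigma_*\Omega^{1/2}\}+\sigma_*\delta^2E\Omega^{1/2}\\&\le\min(\delta,C\delta^2/\sigma_*)+C\sigma_*\delta^2\le C\delta^2/(\delta+\sigma_*).\end{aligned}$$
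Divide by $R_Z\asymp\delta+\sigma_*$. ∎

**Lemma 2.** *Suppose that $R=R(u)\le0.4$. Then $A_1\ge1-2R$ and $E|\varepsilon U^2|\le R$. Moreover, for $0\le j\le6$ and every square integrable function $Q$ of $(V,W)$,*
$$E|\varepsilon U^jQ|\le CR^{j+1}(EQ^2)^{1/2}.$$

*Proof.* By (A.1), the conditional probability of a mistake decreases in $|U|$. Its covariance with any increasing function of $|U|$ is therefore nonpositive. Applying this to $|U|$ and $U^2$ gives the first two claims.

A mistake requires $U$ to lie between $0$ and $-\xi$. Integrating over $U$ gives $E|\varepsilon U^jQ|\le E(|\xi|^{j+1}|Q|)$. The last claim follows from the Cauchy–Schwarz inequality and Lemma 1. ∎

### Appendix B. Proof of Theorem 1

Let $u^*=\gamma/\|\gamma\|$, and let $\pi d(u)$ be the angle between $u$ and $u^*$. Then $R(u)\le R_Z+d(u)$. By Lemma 2, $E(YZ)=c_1u^*$ with $c_1\ge(2\pi)^{-1/2}$.

**Step 1. One update.** Since $E\{\operatorname{sign}(u^\top Z)Z\}=\sqrt{2/\pi}\,u$, we have $E(v_j\mid u_{j+1})=c_1u^*$.

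A mistake of $u$ implies either a mistake of $u^*$ or a disagreement between $u$ and $u^*$. The expectation of $\|Z\|^2$ on the first event is at most $KR_Z$. This follows from Lemma 2, because the part of $Z$ orthogonal to $u^*$ is independent of that event. On the second event the expectation equals $Kd(u)$, because $\|Z\|$ is independent of $Z/\|Z\|$. Therefore
$$E(\|v_j-c_1u^*\|^2\mid u_{j+1})\le4K\{R_Z+d(u_{j+1})\}/|\mathcal B_j|.$$
Also $d(u_j)\le\|v_j-c_1u^*\|/c_1$ and $|\mathcal B_j|\ge n2^{-j-2}$. Thus $d_j=E\,d(u_j)$ satisfies
$$d_j^2\le32\pi\,2^j(K/n)(R_Z+d_{j+1}).$$

**Step 2. Iteration.** For any $t\ge2$, the arithmetic–geometric mean inequality gives
$$d_j\le(R_Z+d_{j+1})/(2t)+16\pi t\,2^jK/n .$$
Iterating from $d_{j_0+1}\le1$ yields $d_1\le R_Z/t+4^{-j_0}+64\pi tK/n$. Here $4^{-j_0}\le16/n^2$. Take $t=\max\{2,(nR_Z/K)^{1/2}\}$. ∎

### Appendix C. Proof of Theorem 2

Under the null hypothesis, the $W_i$ are independent of all the pairs $(Z_i,Y_i)$. Given these pairs, $T_1\sim\chi_q^2$ if $M>0$, and $T_1=0$ otherwise. This proves the level.

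For the power, suppose that $\rho\ge C_1\rho_1$ and condition on a pilot satisfying (2.1). Put $z=\omega/\|\omega\|$ and $S=\sum_{i\in\mathcal I}\varepsilon_iz^\top W_i$. The components of $W_i$ orthogonal to $z$ are independent of all other variables. Hence, given $M>0$, the difference $T_1-S^2/M$ is $\chi^2_{q-1}$.

By rotation invariance, $E\{Y(Z,W)\}$ is proportional to $(\gamma,\omega)$. Consequently,
$$E(\varepsilon z^\top W)=E(Yz^\top W)/2=c_1\delta/2,$$
with $c_1$ as in Appendix B. Lemma 2 gives $E(\varepsilon z^\top W)^2\le CR(\hat u)$. By the Chebyshev and Markov inequalities, the following hold together with probability at least $1-\alpha/2$:
$$S\ge cn\delta-C\sqrt{m+K},\qquad M\le C(m+K),\qquad T_1-S^2/M\ge q-C\sqrt q\ \text{ if }M>0 .$$

By Lemma 1, $n^2\delta^2\ge c\rho m^2\ge cC_1\sqrt q\,(m+K)$. For large $C_1$, it follows that $S>0$, so $M>0$, and that $S^2/M\ge cC_1\sqrt q$. The critical value is at most $q+C\sqrt q$. The test therefore rejects when $C_1$ is large enough. ∎

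### Appendix D. Proof of Theorem 3

**Step 1. The two functions.** Put $S=1+v\Omega$. Integrating over $G$ gives $h_j(v)=ES^{-j/2}$ for $j=1,3$. Define $h_5$ by the same formula. Then $F(0)=1$, $F(\infty)=0$, and $F'$ is continuous and negative on $[0,\infty)$.

For $j=1,3$ we have $h_j'=-j(h_j-h_{j+2})/(2v)$. With $(\Omega',S')$ an independent copy of $(\Omega,S)$, it follows that
$$(\log\Gamma)'=\frac{3(h_1h_5-h_3^2)}{2vh_1h_3}=\frac{3v}{4h_1h_3}\,E\frac{(\Omega-\Omega')^2}{(SS')^{5/2}} .$$
Hence $\Gamma'(v)/v$ extends to a positive continuous function on $[0,\infty)$. By the chain rule,
$$\Psi'(x)\asymp x\qquad(0\le x\le0.96).\tag{D.1}$$

**Step 2. The identities.** Given $\Omega$, the label $Y$ is the sign of a standard normal variable $G_0$. This variable is jointly normal with $U$, with correlation $t=u^\top\gamma\,(v/S)^{1/2}$. We have
$$E(U\mid G_0,\Omega)=tG_0,\qquad E(3U-U^3\mid G_0,\Omega)=t^3(3G_0-G_0^3).$$
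Also $E|G_0|=E(3|G_0|-|G_0|^3)=\sqrt{2/\pi}$. Thus $A_j=(u^\top\gamma\sqrt v)^jh_j(v)$ for $j=1,3$. This gives the first identity in (2.2). The second follows because $A_0=A_1^2$ at $u=\gamma/\|\gamma\|$.

**Step 3. The size of $D$.** Suppose that $R_Z\le0.4$. By Lemma 2, $A_0\ge0.04$. Let $x=1-A_0$ and $x_0=1-F(v)$. Then $0\le x_0\le x\le0.96$ and $x-x_0=\delta^2A_0\asymp\delta^2$.

Since $A_0^{1/2}=E(1+\delta^2+\sigma_*^2\Omega)^{-1/2}$ and $\delta+\sigma_*\le C$, we also have $x\asymp\delta^2+\sigma_*^2\asymp R_Z^2$. By (D.1) and Lemma 1,
$$D=\Psi(x)-\Psi(x_0)\asymp(x-x_0)(x+x_0)\asymp\delta^2R_Z^2\asymp\rho(\theta)R_Z^4 .\qquad∎$$

### Appendix E. Proof of Theorem 4

Condition on $\hat u$. Write $R=R(\hat u)$, $w=R+K/n$ and $\zeta=(nw)^{-1/2}\le1$.

**Step 1. The number of mistakes.** Since $M$ is binomial, $|M-nR/2|\le C\sqrt{nR}$ with probability at least $1-\alpha/4$. On this event, $M+K\asymp nw$. By (C3), on the same event, $M>0.175n$ if $R>0.4$, and $M\le0.175n$ if $R\le0.3$.

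**Step 2. The error of $\hat D$.** Suppose that $R\le0.4$. By Lemma 2,
$$\mu_j\le Cw^{j+1},\quad E(\varepsilon^2U^{2j})\le Cw^{2j+1}\quad(j=1,3),\qquad \|\nu\|\le Cw,\qquad\|E(\varepsilon^2VV^\top)\|\le Cw .$$
Let $\Xi$ be the covariance matrix of $\hat\nu_1$, so that $\|\Xi\|\le Cw/n$. The product $\hat\nu_1^\top\hat\nu_2$ has mean $\|\nu\|^2$ and variance
$$\operatorname{tr}(\Xi^2)+2\nu^\top\Xi\nu\le C(Kw^2/n^2+w^3/n)\le Cw^4\zeta^2 .$$

Lemma 2 also gives $\mu_1\le0.8$ and $x=1-A_0\in[0,0.96]$, so the truncations cannot increase the errors. By Chebyshev's inequality and (2.3), with probability at least $1-\alpha/4$,
$$|\hat\mu_1-\mu_1|+|\hat x-x|\le Cw^2\zeta,\qquad|\hat\mu_3-\mu_3|\le Cw^4\zeta .$$
On this event, $\mu_1,\hat\mu_1,x,\hat x\le Cw^2$ and $\mu_3,\hat\mu_3\le Cw^4$.

The partial derivatives of $(1-3y+z)/(1-y)^3$ in $y$ and $z$ are $(3z-6y)/(1-y)^4$ and $(1-y)^{-3}$. On the segment from $(\mu_1,\mu_3)$ to $(\hat\mu_1,\hat\mu_3)$, their absolute values are at most $Cw^2$ and $C$. Together with (D.1), this gives
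$$|\hat D-D|\le Cw^4\zeta=C(nw)^{7/2}/n^4.\tag{E.1}$$

**Step 3. Level and power.** Assume the null hypothesis. If $R>0.4$, the test accepts on the event of Step 1. If $R\le0.4$, then $D=0$, and $T_2\le C$ on the events of Steps 1 and 2. Choose $C_*$ larger than this constant.

Now let $\theta\in\Theta(\eta,\rho)$. With probability at least $1-\alpha$, both events and (2.1) hold. Theorem 3 gives $n^4D\ge c\rho m^4$. Hence $M\le0.175n$ and, by (E.1), $T_2\ge c\rho/\rho_2-C$. This exceeds $C_*$ when $\rho/\rho_2$ is large enough. ∎

### Appendix F. Proof of Theorem 5

Choose $\sigma_0$ with $r(0,\sigma_0)=3\eta/4$, so that $\sigma_0\asymp\eta$. Let $K_0$ be a large constant depending on $\alpha$. We show that the infimum of the power over $\Theta(\eta,c\tau^2)$ is at most $2\alpha$ under either of the conditions
$$\tau^2\le c\min\{1,\ \sqrt q/m,\ m^{-1/2}\},\tag{F.1}$$
$$K\ge K_0\quad\text{and}\quad\tau^2\le c\min\{1,\ \sqrt q\,K/m^2,\ K^{7/2}/m^4\}.\tag{F.2}$$
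Condition (F.1) gives the first assertion of the theorem when $m\ge K$. It also does so when $m<K<K_0$, since its minimum is then bounded below by a constant. Condition (F.2) covers the remaining case.

Step 1 treats (F.1) by the usual second moment method, as in Ingster et al. (2010). Steps 2–5 treat (F.2). They use integration by parts and interpolation in the manner of the Malliavin–Stein method (Nourdin and Peccati, 2012).

**Step 1. A fixed nuisance coefficient.** Take $\gamma=(1/\sigma_0,0,\dots,0)^\top$. Compare $\omega=0$ with $\omega=\tau z$, where $z$ is uniform on the unit sphere. For these alternatives $R_Z=r(\tau\sigma_0,\sigma_0)$. By Lemma 1, they lie in $\Theta(\eta,c\tau^2)$ when $\tau$ is small.

Put $S=Z^\top\gamma$ and $f_S(y)=g(S+\tau y)-g(S)$. With $z'$ an independent copy of $z$, the chi-squared divergence of the mixture from the null is $E\{1+Q(z,z')\}^n-1$, where
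$$Q(z,z')=E\{f_S(z^\top W)f_S(z'^\top W)/g'(S)\}.$$
Since $|g''|\le g'$, we have $g'(S+y)\le e^{|y|}g'(S)$. For fixed $S$, Taylor's formula then gives
$$|Ef_S(G)|\le C\tau^2g'(S),\qquad Ef_S(G)^2\le C\tau^2g'(S)^2 .$$
For a standard normal pair $(G,G')$ with correlation $t$, the Hermite expansion gives $|\operatorname{cov}\{f(G),f(G')\}|\le|t|\operatorname{var}f(G)$. Also $Eg'(S)\le\sigma_0$. The divergence is therefore at most
$$E\exp\{Cm(\tau^4+\tau^2|z^\top z'|)\}-1 .$$
The variable $\sqrt q\,z^\top z'$ is sub-Gaussian uniformly in $q$. Under (F.1), the divergence is thus at most $\alpha^2$, and the total variation distance is at most $\alpha$. This proves the claim under (F.1).

**Step 2. A random nuisance coefficient.** From now on assume (F.2). Put
$$\beta=\alpha/8,\qquad k=K-1,\qquad w=\beta\lfloor k/4\rfloor/n .$$
Take $K_0$ so large that $e^{-k/32}\le\beta$. Then $w\asymp K/n$. Write $Z=(U,V)\in\mathbb R\times\mathbb R^k$. Draw independently
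$$a\sim N(0,w^2I_k/k),\qquad b\sim N(0,\tau^2\sigma_0^2I_q/q).$$
For $0\le t\le1$, let $\sigma_t^2=\sigma_0^2(1-3t\tau^2/\pi^2)$ and generate the labels by
$$Y=\operatorname{sign}\{U+a^\top V+x(t)\},\qquad x(t)=\sqrt t\,b^\top W+\sigma_tL.\tag{F.3}$$
This is the logistic model with $\gamma=(1,a^\top)^\top/\sigma_t$ and $\omega=\sqrt t\,b/\sigma_t$. Since $EL^2=\pi^2/3$, the variance of $x(t)$, averaged over $b$, does not depend on $t$.

At $t=0$ the null hypothesis holds. With probability at least $1-2\beta$,
$$\|a\|^2\le w^2/\beta\le C_0^{-2},\qquad c\tau\sigma_0\le\|b\|\le C\tau\sigma_0 .$$
Here we use Markov's inequality and $P(\chi^2_q\le yq)\le(ey)^{1/2}$. On this event and at $t=1$, (A.2) and Lemma 1 give
$$|R_Z-3\eta/4|\le C\eta(\tau+\|a\|^2)\le\eta/4,\qquad\rho(\theta)\ge c\tau^2 .$$
So the prior at $t=1$ gives mass at least $1-2\beta$ to $\Theta(\eta,c\tau^2)$.

**Step 3. A more informative experiment.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi(y)=\chi_0(y/w)^8$. With the convention $0/0=0$,
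$$\{\chi^{(d)}\}^2/\chi\le Cw^{-2d}\,1_{[0,w]},\qquad1\le d\le4.\tag{F.4}$$
Write $1_{(0,\infty)}=\chi+w_0\varrho$, where $\varrho$ is a probability density and $0<w_0\le w$. Let $\varphi$ denote the standard normal density in any dimension.

Take disjoint index sets with $|I|=\lfloor k/4\rfloor$ and $|J|=\lceil4n/\beta\rceil$. Then
$$|I|\le K,\qquad w|J|\le CK.\tag{F.5}$$
For each $l\in I\cup J$, draw an independent pair $(W_l,L_l)$, define $x_l=x_l(t)$ as in (F.3), and observe $W_l$. Observe also the following, drawn independently given $a$ and these variables.

- For $i\in I$, a *boundary draw*. This consists of $V_i\sim N(0,I_k)$ and the real number $a^\top V_i+x_i$.
- For $j\in J$, a *smooth draw* $O_j$. It equals a point $(U,V)$ with subprobability density $\frac12\varphi(U,V)\chi(U+a^\top V+x_j)$. With the remaining probability, which is at least $1/2$, it equals a blank symbol.

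We claim that the target sample can be simulated from these observations without knowing $(a,b,t)$. The label $Y$ is a fair sign independent of $YX$, so it suffices to simulate $YX$. In the coordinates $(U,V,W)$, its density is
$$2\varphi(U,V,W)\,P_L\{U+a^\top V+x(t)>0\},\tag{F.6}$$
where $P_L$ denotes probability over $L$.

Let $\lambda=w_0/(2\sqrt{2\pi})$, and run independent trials. With probability $1/(1+\lambda)$, a trial takes an unused smooth draw and outputs it with its $W_j$, unless it is blank. Otherwise the trial takes an unused boundary draw, generates $y\sim\varrho$, and sets $U=y-a^\top V_i-x_i$. It then outputs $(U,V_i,W_i)$ with probability $e^{-U^2/2}$.

Given the pair $(W,L)$ used in a trial, the output $(U,V)$ has subprobability density
$$\frac{\varphi(U,V)}{2(1+\lambda)}\,(\chi+w_0\varrho)(U+a^\top V+x)=\frac{\varphi(U,V)}{2(1+\lambda)}\,1\{U+a^\top V+x>0\}.$$
So a trial succeeds with probability $1/\{4(1+\lambda)\}$, and the successful outputs are independent with density (F.6).

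By Wald's identity, $n$ successes use on average $4n$ smooth draws and $4\lambda n\le nw=\beta|I|$ boundary draws. By Markov's inequality, the supplies $I$ and $J$ suffice with probability at least $1-2\beta$. Any test therefore yields a $[0,1]$-valued function $\psi$ of the new observations. For every $(a,b,t)$, the mean of $\psi$ is within $2\beta$ of the rejection probability of the test.

**Step 4. Derivative bounds.** Let $\mathbb V$ be the $|I|\times k$ matrix with rows $V_i^\top$, and put $H=\mathbb V^\top(\mathbb V\mathbb V^\top)^{-1}$. The smallest singular value of $\mathbb V$ is below $\sqrt k-\sqrt{|I|}-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|H\|\le4/\sqrt k$ with probability at least $1-\beta$. Fix such a $\mathbb V$, and fix all the $W_l$.

For $x\in\mathbb R^{I\cup J}$, let $\Lambda(x)$ be the mean of $\psi$ when the shifts equal $x$, averaged over $a$ and the smooth draws. Let $f_0$ be the density of $a$, and let $f_j$ be the density of $O_j$ given $(a,x_j)$. Write $f(a,x_J;o)=f_0\prod_{j\in J}f_j$. Since $\mathbb VH$ is the identity, a change of variables gives
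$$\Lambda(x)=\int\psi(\mathbb Va+x_I,o)f(a,x_J;o)\,da\,do=\int\psi(\mathbb Va,o)f(a-Hx_I,x_J;o)\,da\,do.\tag{F.7}$$
Thus $\Lambda$ is smooth with bounded derivatives. For $i\in I$, the derivative $\partial_i=\partial/\partial x_i$ acts on $f$ as $-H_i^\top\nabla_a$, where $H_i$ is the $i$th column of $H$.

We claim that for every $x$, every symmetric matrix $A$ and every vector $z$,
$$\Big|\sum_{l,l'}A_{ll'}\partial_l\partial_{l'}\Lambda\Big|^2\le\frac C{w^4}\Big(\|A_{II}\|_F^2+w\|A_{IJ}\|_F^2+w^2\|A_{JJ}\|_F^2+w\sum_{j\in J}A_{jj}^2\Big),\tag{F.8}$$
$$\Big|\sum_lz_l\partial_l^4\Lambda\Big|^2\le\frac C{w^8}\big(\|z_I\|^2+w\|z_J\|^2\big).\tag{F.9}$$
The derivatives of $f$ of order at most four vanish wherever $f$ does. By (F.7) and the Cauchy–Schwarz inequality, each left side is at most $E_f(\mathcal Df/f)^2$. Here $\mathcal D$ is the corresponding differential operator in $(a,x_J)$, and $E_f$ is expectation under the density $f$. We bound these second moments in three parts.

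*Step 4.1. One smooth draw.* For $1\le d+d'\le4$, define the tensor $S_j^{d,d'}=\nabla_a^d\partial_j^{d'}f_j/f_j$. Given $a$, these tensors have mean zero and are independent across $j$. For every tensor $B$ of order $d$,
$$E_f\big(\langle B,S_j^{d,d'}\rangle^2\mid a\big)\le Cw^{1-2(d+d')}K^{\lfloor d/2\rfloor}\|B\|_F^2.\tag{F.10}$$

To see this, note that away from the blank symbol $S_j^{d,d'}=V^{\otimes d}\chi^{(d+d')}/\chi$. Integrating over $U$ with (F.4) bounds this part of the expectation by $Cw^{1-2(d+d')}E\langle B,V^{\otimes d}\rangle^2$, with $V$ standard normal. By Wick's formula, the last expectation is a bounded sum of inner products of two partial traces of $B$. Each partial trace involves at most $\lfloor d/2\rfloor$ contractions, and each contraction multiplies the Frobenius norm by at most $\sqrt k$. This gives the stated bound. The blank symbol contributes no more, by the zero mean property, the Cauchy–Schwarz inequality, and the fact that its probability is at least $1/2$.

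*Step 4.2. Derivatives in $a$.* The tensor $S_0^d=\nabla_a^df_0/f_0$ is a scaled Hermite tensor, so
$$E_f\langle B,S_0^d\rangle^2\le d!\,(k/w^2)^d\|B\|_F^2.\tag{F.11}$$
Let $B$ be symmetric of order $d\le4$. By the product rule, $\langle B,\nabla_a^df\rangle/f$ is a sum of boundedly many expressions
$$\sum_{j_1,\dots,j_s\ \text{distinct}}\big\langle B,\ S_0^{d_0}\otimes S_{j_1}^{d_1,0}\otimes\dots\otimes S_{j_s}^{d_s,0}\big\rangle,$$
where $d_0\ge0$, $d_1,\dots,d_s\ge1$ and $d_0+\dots+d_s=d$.

Given $a$, terms with different sets $\{j_1,\dots,j_s\}$ are orthogonal, and each set occurs $s!$ times. The second moment matrix of a tensor product of independent vectors is the tensor product of their second moment matrices. We may therefore apply (F.10) to each factor given $a$, and then (F.11) to each slice of $B$. The second moment of the displayed expression is at most
$$C\|B\|_F^2\,(K/w^2)^{d_0}\prod_{i=1}^s\big(|J|\,w^{1-2d_i}K^{\lfloor d_i/2\rfloor}\big).$$
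By (F.5) and the inequality $1+\lfloor d_i/2\rfloor\le d_i$, we conclude that
$$E_f\big(\langle B,\nabla_a^df\rangle/f\big)^2\le C(K/w^2)^d\|B\|_F^2.\tag{F.12}$$

*Step 4.3. The blocks.* For the terms indexed only by $I$, apply (F.12) with $B=HA_{II}H^\top$ and with $B=\sum_{i\in I}z_iH_i^{\otimes4}$. The Frobenius norms are at most $\|H\|^2\|A_{II}\|_F$ and $\|H\|^4\|z_I\|$. Since $\|H\|^2\le C/K$, this gives the first terms of (F.8) and (F.9).

The terms indexed only by $J$ are
$$\sum_{j\ne j'}A_{jj'}S_j^{0,1}S_{j'}^{0,1},\qquad\sum_jA_{jj}S_j^{0,2},\qquad\sum_jz_jS_j^{0,4}.$$
By orthogonality and (F.10), their second moments are at most $Cw^{-2}\|A_{JJ}\|_F^2$, $Cw^{-3}\sum_jA_{jj}^2$ and $Cw^{-7}\|z_J\|^2$, respectively.

For the mixed block, put $y_j=\sum_{i\in I}A_{ij}H_i$. Up to a factor $-2$, its contribution is
$$\sum_jS_j^{0,1}y_j^\top S_0^1+\sum_{j\ne j'}S_j^{0,1}y_j^\top S_{j'}^{1,0}+\sum_jy_j^\top S_j^{1,1}.$$
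By (F.10), (F.11) and (F.5), its second moment is at most
$$C\big(Kw^{-3}+|J|w^{-2}+w^{-3}\big)\sum_j\|y_j\|^2\le Cw^{-3}\|A_{IJ}\|_F^2 .$$
This proves (F.8) and (F.9).

**Step 5. Interpolation.** Let $\ell=g'$ be the logistic density. Define $\kappa_0$ and $\kappa$ by
$$\kappa_0(y)\ell(y)=\int_y^\infty s\,\ell(s)\,ds,\qquad\kappa(y)\ell(y)=\int_y^\infty(s-y)\{1-3\kappa_0(s)/\pi^2\}\ell(s)\,ds .$$
The function $\kappa_0$ is even, and $E\kappa_0(L)=\pi^2/3$. Hence $(1-3\kappa_0/\pi^2)\ell$ has zero integral and zero first moment, so $\kappa$ is even as well. Since $\ell(y)\asymp e^{-|y|}$, both $|\kappa_0(y)|$ and $|\kappa(y)|$ are at most $C(1+|y|)$. For smooth $\phi$ with bounded derivatives, integration by parts gives
$$E\{L\phi(L)\}=E\{\kappa_0(L)\phi'(L)\},\qquad E[\{1-3\kappa_0(L)/\pi^2\}\phi(L)]=E\{\kappa(L)\phi''(L)\}.\tag{F.13}$$

Keep $\mathbb V$ and the $W_l$ fixed, and let $x(t)$ now denote the vector $(x_l(t))_l$. Put $A_{ll'}=W_l^\top W_{l'}/q-1\{l=l'\}$. For $0<t<1$, Gaussian integration by parts in $b$ and the first identity in (F.13) give
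$$\frac d{dt}E\Lambda\{x(t)\}=\frac{\tau^2\sigma_0^2}2\,E\Big[\sum_{l,l'}A_{ll'}\partial_l\partial_{l'}\Lambda+\sum_l\{1-3\kappa_0(L_l)/\pi^2\}\partial_l^2\Lambda\Big].$$
By the second identity, the last sum has the same mean as $\sigma_t^2\sum_l\kappa(L_l)\partial_l^4\Lambda$.

The bounds (F.8) and (F.9) are uniform in $x$, so they apply at $x(t)$ with $z_l=\kappa(L_l)$. Now average over the $W_l$ as well. We have $EA_{ll'}^2\le2/q$ and $E\kappa(L)^2\le C$. By (F.5) and Jensen's inequality, the averaged absolute derivative is at most
$$C\tau^2\sigma_0^2\Big(\frac K{w^2\sqrt q}+\frac{\sigma_0^2\sqrt K}{w^4}\Big)\le C\tau^2\Big(\frac{m^2}{K\sqrt q}+\frac{m^4}{K^{7/2}}\Big).$$
Under (F.2) this is at most $\beta$. Integrate over $t$ and allow for the exceptional matrices $\mathbb V$. The means of $\psi$ at $t=0$ and $t=1$ then differ by at most $2\beta$.

By Step 3, a level $\alpha$ test has average rejection probability at most $\alpha+6\beta$ at $t=1$. By Step 2, the infimum of its power over $\Theta(\eta,c\tau^2)$ is at most $\alpha+8\beta=2\alpha$.

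**Step 6. Blind tests.** The law of $(Z,Y)$ and the two error rates depend only on $(\gamma,\|\omega\|)$. A blind test therefore has the same level and the same infimum of power for every $q\ge1$. Apply the first assertion with $q$ so large that $\rho_1\ge1$. ∎

### Appendix G. Proof of Theorem 6

For $0<m\le n/4$, let $\mathcal E(m)=m\min(1,\rho_1,\rho_2)$, and let $\mathcal E^*$ be its supremum. Then
$$\mathcal E(m)\asymp\sqrt{\min(q,m)}\quad(m\ge K),\qquad\mathcal E(m)\asymp\min\{m,\ K\sqrt q/m,\ K^{7/2}/m^3\}\quad(m\le K).$$
The first expression is largest at $m=n/4$. The second is largest at $m=\min(K^{1/2}q^{1/4},K^{7/8})$, where it equals $m$. So $\mathcal E^*$ has the order claimed for $n\Delta^*$.

For the upper bound, run both tests at level $\alpha/2$ and reject if either rejects. Suppose that $n(R_Z-R_X)\ge C\mathcal E^*$ with $C>1$, and take $\eta=R_Z$. Then $\rho(\theta)\ge C\min(1,\rho_1,\rho_2)$. Since $\rho(\theta)\le1$, this forces $\rho(\theta)\ge C\min(\rho_1,\rho_2)$. Theorem 2 or Theorem 4 then applies when $C$ is large.

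For the lower bound, choose $m$ with $\mathcal E(m)\ge\mathcal E^*/2$, and take $\rho=c\min(1,\rho_1,\rho_2)$. On $\Theta(\eta,\rho)$ we have $n(R_Z-R_X)\ge c\mathcal E^*/4$. Theorem 5 completes the argument, since $2\alpha<1-\alpha$. For blind tests, omit $\rho_1$ and $T_1$ throughout. ∎

### Appendix H. Proof of Theorem 7

Change coordinates so that $\Sigma=I_p$. We may assume that $\epsilon_N$ is below a small constant, since otherwise the bound is trivial. Let $\tilde\Pi$ project onto the column space of $\hat\Sigma^{1/2}\hat{\mathbb B}$. Then $\|\tilde\Pi-\Pi\|\le C\epsilon_N$. The direct rotation between the two spaces (Davis and Kahan, 1970) is an orthogonal matrix $O$ with $O\Pi O^\top=\tilde\Pi$ and $\|O-I_p\|\le\sqrt2\,\|\tilde\Pi-\Pi\|$.

Set $\theta'=\hat\Sigma^{-1/2}O\theta$. The model $(\hat\Sigma,\hat{\mathbb B},\theta')$ has the same $\|\gamma\|$ and $\|\omega\|$ as the true model. By (A.2), it belongs to the same null or alternative class. Theorems 2 and 4 apply to the computed tests under this model.

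It remains to compare the two models. We have $\|\theta'-\theta\|\le C\epsilon_N\|\theta\|$. Generate both labels from the same $(X,\Omega,G)$. Given $\Omega$, they are the signs of Gaussian linear forms at an angle of at most $C\epsilon_N$. Replacing $\theta$ by $\theta'$ therefore changes the law of the sample by at most $Cn\epsilon_N$ in total variation. Replacing $N(0,I_p)$ by $N(0,\hat\Sigma)$ then has Kullback–Leibler divergence at most $Cnp\epsilon_N^2$. Pinsker's inequality gives the first assertion.

Finally, the proof of Theorem 5 keeps $\mathbb B$ and $\Sigma$ fixed. The source sample then has the same law for every $\theta$, so it acts only as a randomization of the test. ∎
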